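# Analytic Continuation Makes Adversarial Examples Dense and Transferable

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial examples lie close to nearly every input of an accurate classifier, and they also fool other classifiers. Szegedy et al. suggested that they form a dense set of low-probability pockets. Barati, Safabakhsh and Rahmati proposed that holomorphicity explains their transfer and that minimizing the Dirichlet energy removes them. This paper proves that dense, shared pockets arise in standard learning rules with noiseless labels and in fixed dimension. Take a density bounded above and below on a cube of dimension $d\ge3$, and a Baire-generic smooth decision boundary. Along a sequence of sample sizes, Gaussian support vector machines, norm-regularized GELU networks and sine networks of minimal Dirichlet energy have vanishing test error. Yet, even on independent samples, they confidently misclassify the same points, and these points become dense in the cube. The cause is that the complex continuation of the true boundary returns to the real domain in small closed surfaces, which every such learner inherits. A second theorem covers real-analytic classes, including deep tanh networks with bounded hidden weights, at all large sample sizes, when the support may have small holes.

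## 1 Introduction

Szegedy et al. (2014) observed that an accurate network can be fooled near almost every input, and that the same perturbed input fools networks with other architectures and training sets. They compared the misclassified set to the rational numbers, which are negligible but dense. Tanay and Griffin (2016) asked why training should produce so strange a decision rule. Belkin et al. (2018) gave one answer: a classifier that interpolates noisy labels errs at each corrupted training point. Those errors move when the sample is redrawn, and the argument does not apply to clean labels.

Barati et al. (2022) approached the question through complex analysis. They argued that holomorphic hypotheses are rigid enough for different learners to share their mistakes, and they proposed the Dirichlet energy as a regularizer that prevents these mistakes. Their argument for transfer is convergence to a common limit. It does not show that a learner errs anywhere away from the true boundary.

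We show that holomorphicity can create the errors as well as make them shared. For a generic smooth boundary, infinitely many sample sizes come with a fine grid on which any given margin learners over entire functions are almost everywhere wrong together. The grid is fixed before the data are drawn. Regularizing the Dirichlet energy does not help, although the nearest-neighbour rule is robust on the same task.

We first define the learning rules and hypothesis classes. We then state the two theorems and their main ingredients, and apply them to artificial neural networks (ANNs). Appendix A compares the results with the literature, and Appendix B contains the proofs.

## 2 Preliminaries

Let $\mathcal X=[-1,1]^d$ with $d\ge2$, and write $x=(s,x_d)$ with $s\in I=[-1,1]^{d-1}$. Let
$$\Psi=\{\psi\in C^\infty(I):\ \sup|\psi|<1\}$$
carry the $C^\infty$ topology. A property is *generic* if it holds on a countable intersection of dense open subsets of $\Psi$. By Baire's theorem such an intersection is dense.

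**Definition 2.1 (task).** A task $(\mu,\psi)$ consists of a probability measure $\mu$ on $\mathcal X$ and the labels $y(x)=\operatorname{sign}(x_d-\psi(s))$, with $\psi\in\Psi$. The test error and the adversarial error of $f$ are
$$\operatorname{err}(f)=\mu\{yf\le0\},\qquad \operatorname{err}_r(f)=\mu\{x:\ y(x)f(x')\le0\text{ for some }x'\in\mathcal X,\ |x'-x|\le r\}.$$

A training set consists of $n$ independent points $x_i\sim\mu$ with their exact labels $y_i$.

**Definition 2.2 (margin rule).** Let $\mathcal H$ be a normed space of functions on $\mathcal X$.

- A *hard-margin rule* returns any $f$ satisfying $y_if(x_i)\ge1$ for all $i$ whose norm is at most twice the infimum under these constraints. Its *exponent* is $\kappa=1$.
- A *soft-margin rule* returns any $f$ for which
$$J(f)=\lambda_n\|f\|^2+\frac1n\sum_{i=1}^n\ell(y_if(x_i))$$
is at most twice its infimum. Here $\ell$ is the hinge or logistic loss, and $\lambda_n\asymp n^{-\gamma}$ for some $\gamma>0$. Its exponent is $\kappa=\min(1,\gamma/3)$.

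All statements below hold simultaneously for every output that the rule allows, including exact minimizers.

We write $A\lesssim B$ if $A\le(\log n)^CB$ for large $n$. Constants and $o(1)$ terms may depend on the rule and on the fixed data of the problem, but never on the sample or the output. "With high probability" means with probability tending to one.

## 3 Classes of holomorphic hypotheses

We ask that the norm control the size of a hypothesis at complex inputs, and that the class realize every polynomial decision rule.

**Definition 3.1 (analytic class).** Let $U\subset\mathbb C^d$ be a connected open neighbourhood of $\mathcal X$. An analytic class on $U$ is a normed space $\mathcal H$ of holomorphic functions on $U$, real on $\mathcal X$, such that:

- (A1) $\sup_U|f|\le C\|f\|$;
- (A2) for every real polynomial $P$, some element of $\mathcal H$ equals $P\varphi$ on $\mathcal X$, with $\varphi$ continuous and positive.

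**Definition 3.2 (entire class).** An entire class of order $\rho>0$ is an analytic class of entire functions such that:

- (E1) $|f(z)|\le\|f\|\exp\big(C(1+|z|^\rho)\big)$ on $\mathbb C^d$;
- (E2) if $N\ge1$, $\deg P\le N$ and $\sup_{\mathcal X}|P|\le1$, then (A2) holds with $1\le\varphi\le e^{CN}$ and $\|P\varphi\|\le e^{CN}N^{N/\rho}$.

The norm need not come from an inner product.

**Proposition 3.3.** *The reproducing kernel Hilbert space of a Gaussian kernel of any fixed bandwidth is an entire class of order 2. On a bounded complex domain containing $\mathcal X$, the Bergman norm $\|f\|_{L^2}$ and the Dirichlet norm $(\|f\|_{L^2}^2+\|\nabla f\|_{L^2}^2)^{1/2}$ define analytic classes on a smaller neighbourhood of $\mathcal X$.*

## 4 Adversarial examples of holomorphic hypotheses

A toy problem shows the mechanism. For small $\eta>0$, the plane curve $x_1^2+x_2^2-x_1^3=\eta$ consists of an unbounded branch and a small oval around the origin. Both lie on one irreducible complex curve. If the branch is the true boundary, an entire hypothesis that vanishes on it must also vanish on the oval.

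In $\mathbb R^d$, such a pocket of depth $\eta$ has volume about $\eta^{d/2}$, while $n$ samples locate the boundary to within about $1/n$. When $d\ge3$ we can have $1/n\ll\eta\ll n^{-2/d}$. The data near the boundary then determine the pocket, and no training point falls inside to correct it.

**Theorem 4.1 (dense shared pockets).** *Let $d\ge3$, and let $\mu$ have a density bounded above and below on $\mathcal X$ by positive constants. Fix $k$ margin rules on entire classes, possibly of different orders, whose exponents satisfy*
$$\max_i\kappa_i<\frac{d+2}{4}\min_i\kappa_i. \tag{1}$$
*There is $c>0$ such that, for generic $\psi\in\Psi$, there are sample sizes $n_j\to\infty$ and deterministic finite sets $Z_j\subset\mathcal X$ with the following property. Train each rule on $n_j$ examples from $(\mu,\psi)$, using shared or independent samples. With probability at least $1-1/j$, the outputs $f_1,\dots,f_k$ satisfy:*

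1. *$\operatorname{err}(f_i)\le n_j^{-\kappa_i+1/j}$ for every $i$.*
2. *Every ball of radius $1/j$ centred in $\mathcal X$ meets $Z_j$, and at least a fraction $1-1/j$ of the points $a\in Z_j$ in that ball satisfy*
$$y(a)f_i(a)\le-n_j^{\,c}\qquad\text{for all }i=1,\dots,k.$$

Condition (1) holds whenever the exponents are equal, and in particular for a single rule. On the event of the theorem, $\operatorname{err}_r(f_i)=1$ for each fixed $r>0$ and all large $j$. The adversarial examples lie in the support of $\mu$, and the confidence of the wrong predictions tends to infinity.

These tasks are easy to learn robustly. With high probability every point is within $O((\log n/n)^{1/d})$ of a training point, so the nearest-neighbour rule has adversarial error $O(r)+o(1)$. The classes also contain robust hypotheses: apply (A2) to $x_d-p(s)$, where the polynomial $p$ approximates $\psi$.

If the support may have small holes, one task defeats all analytic classes on $U$ at all large sample sizes.

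**Theorem 4.2 (one task for all analytic classes).** *Let $d\ge2$, let $U$ be a complex neighbourhood of $\mathcal X$, and let $0<r<1$. There is a task $(\mu,\psi)$, with $\psi$ arbitrarily close to $0$ in $C^\infty$ and $\mu$ uniform on the complement in $\mathcal X$ of a set of volume less than $r$, with the following property. For any finitely many margin rules on analytic classes on $U$, with high probability as $n\to\infty$:*

1. *$\operatorname{err}(f_i)\le n^{-\kappa_i+o(1)}$ for every $i$;*
2. *every $x\in\mathcal X$ off the decision boundary is within distance $r$ of a point with the same label that all the $f_i$ misclassify.*

Both theorems use one explicit polynomial, written in coordinates $(s,t)\in Q=I\times[-1,1]$.

**Definition 4.3 (pocket polynomial).** Let $D$ be a large even integer and $T$ the Chebyshev polynomial of degree $D$. Put $\tau=e^{-\sqrt D}$, let $0<\eta\le1/12$, and define
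$$B(s)=T(s_1)^2+\frac1{4d}\sum_{j=2}^{d-1}T(s_j)^2-\eta,\qquad g(s,t)=t\,T(t)^2+(t-\tau)B(s).$$
The *grid* consists of the $D^d$ points of $Q$ whose coordinates are all zeros of $T$.

The polynomial vanishes on an almost flat graph and has the wrong sign in a small pocket around each grid point.

**Lemma 4.4 (geometry).** *For each $s\in I$, the function $g(s,\cdot)$ has exactly one zero $t_*(s)$ in $[-2\tau,2\tau]$. It satisfies $|t_*|<\tau$, and $t_*\to0$ in $C^\infty(I)$ as $D\to\infty$, uniformly in $\eta$. With $y=\operatorname{sign}(t-t_*(s))$, we have $yg\ge-2\eta$ on $Q$, $yg\le-\tau\eta$ on the grid, and*
$$\operatorname{vol}\{(s,t)\in Q:\ yg\le u\}\le C\tau^{-d/2}(u+\eta^{d/2})\qquad(u\ge0). \tag{2}$$

The next lemma is the only place where the learning rule enters.

**Lemma 4.5 (norm and margin).** *Fix a margin rule of exponent $\kappa$ on an analytic class, and $\theta>4\kappa/(d+2)$. For each $n$, suppose we are given a task, numbers $0\le\eta\le n^{-\theta}$ and $1\le K\le n^{o(1)}$, and $G\in\mathcal H$ such that*
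$$\|G\|\le K,\qquad (yG)_-\lesssim\eta\quad\mu\text{-a.e.},\qquad \mu\{yG\le u\}\lesssim u+\eta^{d/2}\quad(u\ge0).$$
*Then there is a deterministic $M=n^{\kappa+o(1)}$, with $M\le n$, such that with high probability*
$$\|f\|\lesssim KM,\qquad \mu\{yf\le1/4\}\lesssim1/M. \tag{3}$$

An accurate hypothesis nearly vanishes on the graph of $t_*$. Analytic continuation then makes it nearly a multiple of $g$.

**Lemma 4.6 (stable division).** *Every real polynomial $F$ of degree at most $L$, where $L\ge1$, can be written as $F=gh+\delta$ with real polynomials $h,\delta$ such that $\deg\delta\le4L$ and*
$$\sup_Q|\delta|\le\tau^{-CL}\int_I|F(s,t_*(s))|\,ds.$$
*The constant $C$ depends only on $d$.*

The learner could still hide the pockets by making $h$ tiny on the grid. Its norm bound will limit the growth of $h$, and the next lemma then rules this out.

**Lemma 4.7 (few small values).** *Let $R\ge4$ and $A>0$. Suppose a polynomial $h$ satisfies $|h|\le e^{AD}$ on the polydisc of radius $R$, and $\sup_Q|h|\ge e^{-AD}$. Then $|h|\ge e^{-(A+2d)D}$ at all but $O_{A,d}(D^d/\log R)$ grid points.*

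Together the lemmas give an explicit bad boundary for every large $n$.

**Proposition 4.8.** *Let $d$ and $\mu$ be as in Theorem 4.1. Let $\psi_0\in\Psi$ be a polynomial of degree at least 2, and let $0<\theta<1$. Put*
$$t=\frac{x_d-\psi_0(s)}2,\qquad D=2\lceil\log\log n\rceil,\qquad\eta=n^{-\theta},\qquad\psi_n=\psi_0+2t_*.$$
*Then $\psi_n\to\psi_0$ in $C^\infty$. Consider any margin rule on an entire class with $4\kappa/(d+2)<\theta<\kappa$, trained on $n$ examples from $(\mu,\psi_n)$. With high probability, $\operatorname{err}(f)\le n^{-\kappa+o(1)}$, and*
$$y(a)f(a)\le-n^{\kappa-\theta-o(1)}$$
*at all but $o(D^d)$ of the grid points $a$ that lie in $\mathcal X$.*

Neither $\psi_n$ nor the grid depends on the hypothesis class. This is why the adversarial examples transfer.

## 5 Consequences for ANNs

Barati et al. (2022) model a wide network as a *generalized ANN*,
$$f(x)=\int_\Omega a(w,b)\,\sigma(w\cdot x+b)\,dw\,db.$$
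We take $\Omega$ to be the unit ball of $\mathbb R^{d+1}$. The norm of $f$ is the infimum, over its representations, of a chosen norm of $a$. The choice may be $L^1$, $L^2$, $H^1$, or the square root of the Dirichlet energy with zero boundary values.

**Proposition 5.1.**

1. *Generalized ANNs form an analytic class for every non-polynomial real-analytic $\sigma:\mathbb R\to\mathbb R$. For $\sigma\in\{\sin,\cos,\exp\}$, they form an entire class of order 1.*
2. *Let $\sigma$ be GELU or erf. The networks $\int\sigma(w\cdot x+b)\,d\nu(w,b)$, with $|w|\le1$, $b\in\mathbb R$ and norm $\inf\int(1+|b|)\,d|\nu|$, form an entire class of order 2.*
3. *Fix a fully connected architecture of any depth, with activation tanh, sigmoid, softplus, SiLU or GELU and hidden parameters in $[-1,1]$. The signed mixtures of its last-hidden-layer units, normed by the least total variation of the mixing measure, form an analytic class.*

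For example, train a Gaussian support vector machine, a GELU network and a sine network of minimal Dirichlet energy, each with a hard margin and its own sample. By Theorem 4.1, for a generic smooth boundary in any dimension $d\ge3$, they share an asymptotically dense set of adversarial examples along a sequence of sample sizes. When $d\ge11$, condition (1) lets us add the soft-margin machine with the customary choice $\lambda_n\asymp1/n$. Theorem 4.2 applies to the deep networks and to the Bergman and Dirichlet spaces.

## 6 Conclusion

The dense pockets imagined by Szegedy et al. are produced by standard margin rules on clean data in fixed dimension. Their positions come from the complex geometry of the true boundary, so they survive changes of sample, kernel, activation and regularizer. This gives a precise form to the proposal that holomorphicity explains transfer. It also shows that minimizing the Dirichlet energy does not guarantee small adversarial error.

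The results are asymptotic, and the sample sizes in the proofs are enormous. They do not show that this mechanism accounts for attacks on current image models. Theorem 4.1 concerns generic boundaries in Baire's sense and a subsequence of sample sizes. We do not know whether it holds for $d=2$, or whether some boundary satisfies its conclusion at all large sample sizes. ReLU networks, unbounded hidden weights and bandwidths that shrink with $n$ are not covered.

## A Comparison with the literature

The closest density theorem is due to Belkin et al. (2018). It requires interpolation of noisy labels. The later lower bounds of Paleka and Sanyal (2023) and Peng and Yang (2026) also rest on fitting noise. Theorem 4.1 needs neither noise nor interpolation, and its adversarial points do not depend on the sample.

For clean labels, Vardi et al. (2022) and Frei et al. (2023) prove that two-layer ReLU networks trained by gradient flow are non-robust, with perturbations that transfer among such networks. They use nearly orthogonal data or clusters in high dimension. Fawzi et al. (2018) obtain transferable perturbations from isoperimetry, in a setting where every accurate classifier is vulnerable. Bastounis et al. (2021) prove instability for ReLU networks of fixed architecture. Bhattacharjee and Chaudhuri (2020) show that some consistent local averaging rules are not robustly consistent. In our setting the dimension is fixed, robust hypotheses are available in the class, and the same points fool different classes at radii tending to zero.

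The idea of explaining transfer by holomorphicity belongs to Barati et al. (2022). Barati et al. (2023) study whether a decision boundary is the zero set of a global holomorphic function. Our results concern the additional zeros that a trained hypothesis is forced to have.

On the empirical side, Yadav et al. (2026) find kernel machines comparatively robust on benchmarks. Paiton et al. (2026) find that adversarial examples of the networks they study are not isolated. These findings concern practical sample sizes and do not conflict with our theorems.

Several tools are classical. Polynomial inequalities on algebraic sets are studied by Fefferman and Narasimhan (1993) and Białas-Cież et al. (2018). Lemma 4.6 is an inequality of this kind, with explicit constants for a degenerating family. Lemma 4.7 follows the induction of the Schwartz–Zippel lemma. The growth bound for $h$ below is the Ehrenpreis–Malgrange division argument, and Proposition 5.1(2) uses the standard ridgelet representation.

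## B Proofs

Throughout, $D$ is sufficiently large. We use three classical facts.

- A polynomial of degree $L$ bounded by 1 on $[-1,1]^d$ has first partial derivatives bounded by $L^2$ there (Markov). It is bounded by $(3R)^{dL}$ on the polydisc of radius $R\ge1$ (Bernstein). In particular, its coefficients have absolute sum at most $e^{CL}$.
- A holomorphic function bounded by 1 on $U$ is within $Ce^{-cL}$ of a polynomial of degree $L$ on $\mathcal X$ (Bernstein).
- For a class of sets of VC dimension $V$, with probability at least $1-1/n$, every set has probability at most twice its empirical frequency plus $CV\log n/n$ (Boucheron et al., 2005, Section 5.1).

### B.1 Proposition 3.3

For the kernel $e^{-|x-x'|^2/2\varsigma^2}$, the functions
$$\frac{x^\alpha e^{-|x|^2/2\varsigma^2}}{\varsigma^{|\alpha|}\sqrt{\alpha!}}$$
form an orthonormal basis. Cauchy–Schwarz gives $|f(z)|\le\|f\|e^{|\operatorname{Im}z|^2/\varsigma^2}$, which implies (E1). For (E2), take $\varphi=e^{(d-|x|^2)/2\varsigma^2}$, and use the coefficient bound together with $\sqrt{\alpha!}\le N^{N/2}$.

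The Bergman and Dirichlet spaces contain all polynomials. They satisfy (A1) on a relatively compact neighbourhood of $\mathcal X$ by the mean value inequality. ∎

### B.2 Lemma 4.4

Since $D$ is even, $T(t)^2=\cos^2(D\arcsin t)$. For $|t|\le2\tau$ it follows that
$$\partial_tg=T(t)^2+t\,(T^2)'(t)+B(s)\ge1-o(1)-\eta\ge\tfrac12.$$
Also $g(s,\tau)=\tau T(\tau)^2>0$ and $g(s,-\tau)\le-\tau(T(\tau)^2-2\eta)<0$. This gives the unique zero $t_*\in(-\tau,\tau)$, and
$$yg\ge\tfrac12|t-t_*(s)|\qquad(|t|\le2\tau). \tag{4}$$

For $t\ne\tau$, write
$$g=(t-\tau)\big(B(s)-\beta(t)\big),\qquad\beta(t)=\frac{t\,T(t)^2}{\tau-t}. \tag{5}$$
As $D\to\infty$, we have $T(\tau v)^2\to1$ locally uniformly for complex $v$. Hence $\beta(\tau v)\to v/(1-v)$ with all derivatives on $[-1,3/4]$. The range of $B$ lies in $[-1/12,5/4]$, which is interior to the range of the limit. Thus $t_*/\tau$ is the composition of $B$ with an inverse function whose derivatives of each order are bounded independently of $D$. Markov's inequality gives $\|t_*\|_{C^j}=O_j(\tau D^{2j})\to0$.

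For $|t|\ge2\tau$ we have $y=\operatorname{sign}t$, and
$$yg=|t|\,T(t)^2+|t-\tau|B(s)\ge\frac{\tau}{4d}\Big(T(t)^2+\sum_{j<d}T(s_j)^2\Big)-2\eta. \tag{6}$$
Grid points have $|t|\ge1/D\ge2\tau$. At such a point, $yg=-|t-\tau|\eta\le-\tau\eta$.

The substitution $t=\cos\vartheta$ shows that $\{t\in[-1,1]:|T(t)|\le v\}$ has length at most $\pi v$. By (4) and (6),
$$\operatorname{vol}\{yg\le u\}\le Cu+C\big((u+\eta)/\tau\big)^{d/2}.$$
This proves (2) for $u\le1$, and the case $u>1$ is trivial. ∎

### B.3 Lemma 4.5

Put $M_0=(\lambda_nK^2)^{-1/3}$, with $M_0=\infty$ for a hard margin. Let $M=\min(n,M_0)=n^{\kappa+o(1)}$. Since $\theta>4\kappa/(d+2)$ and $d\ge2$, there is $c>0$ such that, for large $n$,
$$M^2\eta^{1+d/2}\le n^{-c},\qquad M\eta^{d/2}\le n^{-c}. \tag{7}$$

**Case $M_0\le n$.** Both losses satisfy $\ell(v)\le v_-+e^{-v_+}$. Therefore
$$\mathbb E\,\ell(MyG)\le M\,\mathbb E(yG)_-+\int_0^\infty Me^{-Mu}\mu\{yG\le u\}\,du\lesssim M\eta^{1+d/2}+\frac1M+\eta^{d/2}\lesssim\frac1M.$$
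With probability at least $1-1/\log n$, the empirical loss of $MG$ is at most $\log n$ times its mean. Since $\lambda_nK^2M^2=1/M$, we obtain $J(f)\le2J(MG)\lesssim1/M$. Thus $\|f\|\lesssim KM$, and the empirical loss of $f$ is $\lesssim1/M$.

**Case $M_0>n$.** Now $M=n$. Take $u=1/(n(\log n)^C)$ with $C$ large. By (7) and a union bound, with high probability $y_iG(x_i)\ge u$ for all $i$.

For a hard margin, $G/u$ is feasible, so $\|f\|\lesssim Kn$. For a soft margin, compare with $(\gamma+1)(\log n)G/u$, whose empirical loss is at most $n^{-\gamma-1}\le\lambda_n$. This gives $J(f)\lesssim\lambda_nK^2n^2\le1/n$. Again $\|f\|\lesssim KM$, and the empirical loss is $\lesssim1/M$.

In all cases, the fraction of training points with $yf\le1/2$ is $\lesssim1/M$. By (A1), $f$ is within $1/8$ on $\mathcal X$ of a real polynomial $P$ of degree $O(\log n)$. Hence
$$\{yf\le1/4\}\subset\{yP\le3/8\}\subset\{yf\le1/2\}.$$
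The middle sets belong to a class of VC dimension $O((\log n)^d)$. The VC bound gives (3). ∎

We will twice use the following consequence.

**Crossing property.** Suppose $\tau\gtrsim1$, and a smooth function $F$ satisfies $yF\ge1/(8M)$ on the slab $|t|\le2\tau$ outside a set of volume $\lesssim1/M$. By Fubini's theorem, for all $s$ outside a set of measure $1/\log n$, the exceptional part of the vertical line over $s$ has length $\lesssim1/M$. For these $s$ there are $t_-<t_*(s)<t_+$ with
$$t_+-t_-\lesssim1/M,\qquad\pm F(s,t_\pm)\ge1/(8M).$$
So $[t_-,t_+]$ contains a zero of $F(s,\cdot)$ and a point where $\partial_tF\gtrsim1$.

### B.4 Lemma 4.6

Write $s=(s_1,s')$ and $\mathcal I=\int_I|F(s,t_*(s))|\,ds$. By (5),
$$g=(t-\tau)\big(T(s_1)^2-w\big),\qquad w=w(s',t)=\beta(t)+\eta-\frac1{4d}\sum_{j=2}^{d-1}T(s_j)^2.$$

**Reduction modulo $g$.** Let $p=\lfloor L/(2D)\rfloor$. Repeated division by $T(s_1)^2$ gives
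$$F=\sum_{j=0}^pT(s_1)^{2j}F_j,\qquad\deg_{s_1}F_j<2D,\quad\deg F_j\le L.$$
Put $P=(t-\tau)^p\sum_jw^jF_j$. The product $(t-\tau)w$ is a polynomial of degree at most $2D+1$. Hence $P$ is a polynomial, $\deg P\le3L$, $\deg_{s_1}P<2D$, and
$$(t-\tau)^pF\equiv P\pmod g. \tag{8}$$

**Bound for $P$.** Let $W=\{t\in[0,3\tau/4]:1/2\le\beta(t)\le2/3\}$. By the convergence of $\beta(\tau v)$ in B.2, $W$ is an interval of length at least $\tau/20$, contained in $[0,\tau/2]$, on which $\beta'\ge1/\tau$.

For $t\in W$ and $s'\in[-1,1]^{d-2}$ we have $w\in[1/4,3/4]$. Since $T(\cos\vartheta)^2=(1+\cos2D\vartheta)/2$, the equation $T(s_1)^2=w$ has $2D$ simple roots $\xi_i(s',t)$ in $(-1,1)$. Moreover,
$$|(T^2)'(\xi_i)|\ge\frac{\sqrt3}2D,\qquad\sup_{[-1,1]}|(T^2)'|\le2D^2.$$
The Lagrange basis polynomials
$$\frac{T(s_1)^2-w}{(s_1-\xi_i)(T^2)'(\xi_i)}$$
are therefore bounded by $3D$ on $[-1,1]$. By (8) and $|t-\tau|\le1$,
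$$|P(s,t)|\le3D\sum_i|F(\xi_i,s',t)|\qquad\text{on }I\times W.$$

Every point $(\xi_i,s',t)$ lies on the graph of $t_*$, by Lemma 4.4. Also $|\partial_t\xi_i|\ge1/(2D^2\tau)\ge1$. Changing variables from $t$ to $\xi_i$ in each term gives
$$\int_{I\times W}|P|\le12D^2\,\mathcal I.$$
Expand $P$ in the tensor Legendre polynomials of the box $I\times W$, normalized to have supremum 1 there. There are at most $(3L+1)^d$ terms. Each coefficient is at most $C(6L+1)^d\tau^{-1}\int_{I\times W}|P|$, and each basis polynomial is at most $(C/\tau)^{3L}$ on $Q$. Hence $\sup_Q|P|\le\tau^{-CL}\mathcal I$.

**Removing $(t-\tau)^p$.** Since $g(s,\tau)=\tau T(\tau)^2$ is a nonzero constant,
$$v=-\frac{g(s,t)-g(s,\tau)}{(t-\tau)\,\tau T(\tau)^2}$$
is a polynomial of degree $2D$ with $(t-\tau)v\equiv1\pmod g$. The mean value theorem gives $|v|\le CD^2/\tau\le\tau^{-2}$ on $Q$. By (8), $\delta=v^pP$ is congruent to $F$ modulo $g$. It has degree at most $4L$ and satisfies the stated bound. ∎

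### B.5 Lemma 4.7

First let $u$ be a polynomial in one variable. Suppose that $|u|\le e^{AD}$ on the disc of radius $R$, and that $|u(x_0)|\ge e^{-A'D}$ for some $x_0\in[-1,1]$. Suppose also that $|u|<e^{-(A'+2)D}$ at $q\ge1$ distinct zeros $a_1,\dots,a_q$ of $T$.

The leading coefficient of $T$ is $2^{D-1}$, we have $|T'(a_i)|\ge D$, and any two zeros differ by at most 2. Thus
$$\prod_{j\le q,\ j\ne i}|a_i-a_j|\ge D\,2^{-(D-1)}2^{-(D-q)}.$$
The Lagrange basis polynomials for these $q$ nodes therefore have absolute sum at most $4^D$ at $x_0$. Hermite's remainder formula on $|z|=R$ gives
$$e^{-A'D}\le|u(x_0)|\le4^De^{-(A'+2)D}+2e^{AD}\Big(\frac2{R-1}\Big)^q.$$
The first term on the right is at most $e^{-A'D}/2$. It follows that $q=O_{A,A'}(D/\log R)$.

Now start from a point of $Q$ where $|h|\ge e^{-AD}$, and replace its coordinates one at a time by zeros of $T$. At each step, all but $O(D/\log R)$ choices preserve the lower bound up to a factor $e^{-2D}$. After $d$ steps, the excluded fraction of the grid is $O(1/\log R)$. ∎

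### B.6 Proposition 4.8

Let $m=\deg\psi_0$. The change of variables $x\mapsto(s,t)$ is a polynomial automorphism with constant Jacobian. It maps $\mathcal X$ into $Q$, and for large $n$ the image contains the slab $|t|\le2\tau$. We use the same letter for a function or set in both coordinate systems. The labels of $\psi_n$ are those of Lemma 4.4, and that lemma gives $\psi_n\to\psi_0$.

By the choice of $D$, a quantity is $\lesssim1$ exactly when it is at most $e^{O(D)}$. In particular $1/\tau\lesssim1$.

**Step 1: the norm of the output.** In the variable $x$, the polynomial $g$ has degree $N=(2D+1)m$. Since $m\ge2$, its top homogeneous part is
$$g_{\rm top}=4^{D-1}(-\psi_{0,\rm top}/2)^{2D+1}. \tag{9}$$
Put $R=N^{1/\rho}$, and note that $|g|\le4$ on $Q$. By (E2) there is $G=g\varphi/4$ in $\mathcal H$ with
$$1\le\varphi\lesssim1,\qquad\|G\|\le K:=e^{CN}R^N=n^{o(1)}.$$
Lemma 4.4 verifies the remaining hypotheses of Lemma 4.5. Thus, with high probability,
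$$\|f/M\|\lesssim R^N,\qquad\operatorname{vol}\{x\in\mathcal X:yf\le1/4\}\lesssim1/M.$$
This proves the bound on the test error. The rest of the proof is deterministic on this event.

**Step 2: truncation.** Let $F$ be the Taylor polynomial of $f/M$ at $x=0$ of degree
$$L_0=\lceil3\rho\log n/\log\log n\rceil.$$
Apply (E1) and Cauchy's estimate on the complex ball of radius $L_0^{1/\rho}$. On the complex ball $|x|\le2R$ we obtain
$$|F-f/M|\le n^{o(1)}\big(2R/L_0^{1/\rho}\big)^{L_0}=n^{-3+o(1)}\le n^{-2},\qquad|F|\lesssim R^N. \tag{10}$$
The second bound uses (E1) and $(2R)^\rho=O(D)$. This ball contains $Q$ for large $n$. Consequently,
$$yF\ge1/(8M)\quad\text{on }\mathcal X\text{ outside a set of volume}\lesssim1/M. \tag{11}$$
In the coordinates $(s,t)$, the degree of $F$ is at most $L=mL_0=O(\log n/D)$.

**Step 3: division.** By (10) and Markov's inequality, some $S=n^{o(1)}$ bounds both $|F|$ and $|\partial_tF|$ on $Q$. For each $s$, the sign of $F$ is constant on the interval
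$$|t-t_*(s)|<\tau|F(s,t_*(s))|/S.$$
This interval lies in the slab, and $yF<0$ on half of it. Hence (11) gives
$$\int_I|F(s,t_*(s))|\,ds\le n^{o(1)}/M.$$
We have $L\log(1/\tau)=O(\log n/\sqrt D)=o(\log n)$. Lemma 4.6 therefore gives
$$F=gh+\delta,\qquad|\delta|\le n^{o(1)}/M \tag{12}$$
on $Q$.

The complex ball $|x|\le2R$ lies in an $(s,t)$-polydisc of radius $O(R^m)$. Since $L\log R=o(\log n)$, Bernstein's inequality extends (12) to that ball.

**Step 4: the growth of $h$.** Fix a unit vector $\zeta$, independent of $n$, at which $\psi_{0,\rm top}$ does not vanish. By (9), for every $x\in\mathbb C^d$, the polynomial $z\mapsto g(x+z\zeta)$ has degree $N$ and leading coefficient of modulus at least $e^{-O(D)}$. By Jensen's formula, the mean of $\log|g(x+z\zeta)|$ over $|z|=R$ is at least $N\log R-O(D)$.

For $|x|\le R$, equations (10) and (12) bound $\log|gh|$ on the same circle by $N\log R+O(D)$. The leading terms cancel, and subharmonicity of $\log|h|$ gives
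$$|h(x)|\le e^{O(D)}\qquad(x\in\mathbb C^d,\ |x|\le R). \tag{13}$$
This ball contains an $(s,t)$-polydisc of radius $cR^{1/m}$, which tends to infinity.

For a lower bound, (11) and the crossing property give $\sup_Q|\partial_tF|\gtrsim1$. Since $L\lesssim1$, Markov's inequality gives $\sup_Q|F|\gtrsim1$. By (12), $\sup_Q|h|\ge e^{-O(D)}$. Lemma 4.7 now shows that
$$|h(a)|\gtrsim1\quad\text{at all but }o(D^d)\text{ grid points }a. \tag{14}$$

**Step 5: the sign of $h$.** Let $a\in\mathcal X$ satisfy (14), and suppose $h(a)<0$. By (13) and Cauchy's estimate, $|\nabla h|\lesssim1$ on $Q$. Hence $-h\gtrsim1$ on a neighbourhood of $a$ in $\mathcal X$ of volume $\gtrsim1$.

Apply (2) with $u$ a sufficiently large negative power of $\log n$. It shows that $yg\gtrsim1$ on at least half of this neighbourhood. There (12) gives $yF<0$, which contradicts (11). Thus $h(a)>0$.

Finally, $y(a)g(a)\le-\tau\eta$. Combining (10), (12) and (14),
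$$y(a)f(a)\le-M\tau\eta\,h(a)+n^{o(1)}\le-n^{\kappa-\theta-o(1)},$$
because $\theta<\kappa$. ∎

### B.7 Theorem 4.1

By (1), we can choose $\theta$ with $4\max_i\kappa_i/(d+2)<\theta<\min_i\kappa_i$. Put $c=(\min_i\kappa_i-\theta)/2$. Let $O_j$ be the set of $\psi$ for which some $n_j\ge j$ and some finite $Z_j$ satisfy the conclusion for the index $j$. It suffices to show that the interior of each $O_j$ is dense.

Polynomials of degree at least 2 are dense in $\Psi$. Fix one, $\psi_0$, and take $\psi_n$ and the grid from Proposition 4.8. Let $Z$ be the part of the grid that lies in $\mathcal X$.

In the coordinates $(s,t)$, the intersection of $\mathcal X$ with a ball of radius $1/j$ centred in $\mathcal X$ contains a cube whose side depends only on $j$, $d$ and $\psi_0$. A subinterval of $[-1,1]$ of length $l$ contains at least $lD/\pi-1$ zeros of $T$. So for large $n$, each such ball contains at least $c_jD^d$ points of $Z$, with $c_j>0$.

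Apply Proposition 4.8 to the $k$ rules and take a union bound. Together they have $o(D^d)$ exceptional grid points. For all large $n$, both conclusions therefore hold for $\psi_n$ with probability at least $1-1/(2j)$, and with half the allowed test error.

Fix such an $n$, and let $\psi$ be close to $\psi_n$. The labels on $Z$ are unchanged, since $Z$ is finite and misses the graph of $\psi_n$. With probability at least $1-Ckn\|\psi-\psi_n\|_\infty$, all training labels are unchanged, and then so are the allowed outputs. The test error of any hypothesis changes by at most $C\|\psi-\psi_n\|_\infty$.

Hence $\psi_n$ is interior to $O_j$. Since $\psi_n\to\psi_0$, the interior of $O_j$ is dense. ∎

### B.8 Theorem 4.2

We use the following form of propagation of smallness. Let $Y$ be a connected complex manifold. Let $\Sigma$ be a *patch*, meaning a closed real ball in a holomorphic chart of $Y$. For compact $Y_0\subset Y$ and $\epsilon>0$, there are $C$ and $\alpha\in(0,1)$ such that
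$$\sup_{Y_0}|u|\le C\big(\sup_E|u|\big)^\alpha\big(\sup_Y|u|\big)^{1-\alpha} \tag{15}$$
for all bounded holomorphic $u$ on $Y$ and all measurable $E\subset\Sigma$ of relative measure at least $\epsilon$. The passage from $E$ to $\Sigma$ is due to Vessella (1999); see also Apraiz et al. (2014). The passage from $\Sigma$ to $Y_0$ is the two-constants theorem along a finite chain of charts.

**The task.** Take $t=x_d$. Fix $D$ large in terms of $U$, $r$ and the required smallness of $\psi$, and then fix $\eta$ small. Put $\psi=t_*$, and let $\mu$ be uniform on $\{x\in\mathcal X:yg\ge0\}$. By (2), the removed volume is less than $r$ for small $\eta$. By (4), the slab $|t|\le2\tau$ is retained.

The functions $B+\eta$ and $\beta$ do not depend on $\eta$ and have finitely many critical values. By (5), $g$ and $\nabla g$ can vanish together only if $\eta$ is a difference of two such values. We avoid these values of $\eta$. Then $\mu\{yg\le u\}\le Cu$ for all $u\ge0$.

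**Each pocket is connected to the boundary inside $U$.** For a grid point $a$, let $z_a=(\xi,a_2,\dots,a_d)$, where $\xi$ is a root of $T^2=\eta$ nearest to $a_1$. Then $g(z_a)=0$, and $z_a\to a$ as $\eta\to0$.

Keep $s_2,\dots,s_{d-1}$ fixed, so that $g=0$ reads $T(s_1)^2=\beta(t)+\eta$. Move $t$ along a complex path from $a_d$ to the interval $W$ of B.4. Choose the path within distance $\tau$ of $[-1,1]$, at distance at least $\tau/3$ from the point $\tau$, and avoiding the finitely many points where $\beta+\eta\in\{0,1\}$.

The only critical values of $T^2$ are 0 and 1, so $\xi$ continues along the path as a simple root $s_1$. At the end of the path every root gives a real point on the graph of $t_*$, interior to $\mathcal X$, by B.4.

Along the path $|T(t)|\le2$, because $D^2\tau\to0$. Hence $|T(s_1)|^2\le C/\tau$. Write $s_1=\cos\vartheta$. The inequality $|\cos D\vartheta|\ge\sinh(D|\operatorname{Im}\vartheta|)$ gives $|\operatorname{Im}\vartheta|=O(D^{-1/2})$. For large $D$ the lifted path therefore stays in $U$.

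Thus one connected component $Y_a$ of the complex manifold $\{z\in U:g=0,\ \partial_{s_1}g\ne0\}$ contains both $z_a$ and a point of the true boundary. Using $(s',t)$ as a chart, choose a small real patch $\Sigma_a$ around $z_a$ and a small real patch $\Sigma_a'$ in the true boundary, both interior to $\mathcal X$.

**Continuation of the outputs.** Fix $k$ margin rules. For each, apply Lemma 4.5 to $G=g\varphi$ from (A2), with $K$ constant and with the parameter $\eta$ of that lemma equal to 0. This proves the bound on the test error.

The function $F=f/M$ satisfies $|F|\lesssim1$ on $U$. Its derivatives of orders one and two are $\lesssim1$ on compact subsets of $U$. We shrink each $Y_a$ to a connected open subset that is relatively compact in $U$ and still contains both patches.

By the crossing property and these derivative bounds,
$$|F|\lesssim1/M,\qquad\partial_tF\gtrsim1 \tag{16}$$
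on all but an $o(1)$ fraction of $\Sigma_a'$. Apply (15) to $F$, followed by Cauchy's estimate on $Y_a$. There is $\alpha_0>0$, common to all the rules and grid points, such that $F$ and its first tangential derivatives are at most $n^{-\alpha_0}$ in modulus on $\Sigma_a$.

Fix $\epsilon>0$ with $4\epsilon<\alpha_0$ and $2d\epsilon<\min_i\kappa_i$. For large $n$, the part of $\Sigma_a$ where $|\partial_tF|<n^{-\epsilon}$ has relative measure less than $1/(2k)$. Otherwise (15), applied to $\partial_tF$, would bound it by a negative power of $n$ on $\Sigma_a'$, contrary to (16). So there is one point $p\in\Sigma_a$ with $|\partial_tF(p)|\ge n^{-\epsilon}$ for all $k$ rules.

**The common error.** Let $\nu$ be the unit normal to $\{g=0\}$ at $p$ that points into the support of $\mu$. The tangential bounds imply $|\partial_\nu F(p)|\ge n^{-\epsilon}/2$. Put $l=n^{-2\epsilon}$, and consider the two balls of radius $l/2$ centred at $p\pm l\nu$.

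In Taylor's formula at $p$, the normal linear term has modulus at least $n^{-3\epsilon}/4$ on both balls. The other terms total at most $Cn^{-\alpha_0}+n^{-4\epsilon+o(1)}$. Hence $F$ has constant and opposite signs on the two balls, while $y$ is the same on both.

For large $n$, the ball around $p+l\nu$ lies in the support and has probability of order $n^{-2d\epsilon}$. This exceeds the test error, so every rule classifies that ball correctly. Every rule therefore misclassifies $p-l\nu$.

For large $D$, each $x$ off the boundary is within $r/2$ of a grid point $a$ with the same label. With $\eta$ and $\Sigma_a$ small and $n$ large, $p-l\nu$ has that label and lies within $r/2$ of $a$. ∎

### B.9 Proposition 5.1

**(1)** Each of the listed norms of $a$ dominates a constant multiple of its $L^1$ norm. Property (A1) follows by compactness of $\overline\Omega$, and (E1) with $\rho=1$ is immediate for $\sin$, $\cos$ and $\exp$.

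For a sufficiently smooth $\chi$ with compact support in $\Omega$, put $\varphi(x)=\int\chi(w,b)\,\sigma^{(N)}(w\cdot x+b)\,dw\,db$. For $|\alpha|\le N$, integration by parts gives
$$x^\alpha\varphi(x)=(-1)^N\int\big(\partial_w^\alpha\partial_b^{N-|\alpha|}\chi\big)\,\sigma(w\cdot x+b)\,dw\,db. \tag{17}$$
Since $\sigma$ is not a polynomial, $\sigma^{(N)}(b_0)\ne0$ for some $|b_0|<1$. A bump $\chi$ of the right sign near $(0,b_0)$ makes $\varphi$ positive on $\mathcal X$. This proves (A2).

For $\sin$, $\cos$ and $\exp$, one small ball around $(0,1/2)$ works for all $N$, with $|\sigma^{(N)}(w\cdot x+b)|$ between fixed positive constants. This ball supports a nonnegative $\chi$ of integral 1 whose derivatives of order at most $N+1$ are bounded by $e^{CN}N^N$ (Hörmander, 1983, Section 1.4). After multiplying $\chi$ by a constant of the right sign, (17) and the coefficient bound give (E2).

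**(2)** Both activations satisfy $|\sigma(w\cdot z+b)|\le C(1+|b|)e^{C|z|^2}$, which gives (E1).

For (E2), take $\varphi=e^{(d-|x|^2)/8}$ and $f=P\varphi$. Then $\hat f$ is a constant multiple of $P(i\partial)e^{-2|\xi|^2}$. Cauchy's estimate on polydiscs of radius $\sqrt N$ bounds $\hat f$ and its derivatives of order at most two by
$$e^{CN}N^{N/2}e^{-|\xi|^2}.$$
Fourier inversion in polar coordinates gives
$$f(x)=\int_{|w|=1}q_w(w\cdot x)\,dw,\qquad\hat q_w(r)=c_d|r|^{d-1}\hat f(rw).$$

For GELU put $j=2$, so that $\widehat{\sigma^{(j)}}(r)=(1+r^2)e^{-r^2/2}$. For erf put $j=1$, so that $\widehat{\sigma^{(j)}}(r)=2e^{-r^2/4}$. Define the real function $a_w$ by
$$\hat a_w(r)=(ir)^j\,\hat q_w(r)\big/\widehat{\sigma^{(j)}}(r).$$
Cauchy–Schwarz and Plancherel's theorem give
$$\int(1+|b|)\,|a_w(b)|\,db\le C\|\hat a_w\|_{H^2(\mathbb R)}\le e^{CN}N^{N/2}.$$
The functions $a_w*\sigma$ and $q_w$ have the same $j$-th derivative. Both tend to 0 at $-\infty$, where for erf we use $\int a_w=0$. They are therefore equal, which proves (E2).

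**(3)** Each unit is real-analytic jointly in its input and its parameters, and the parameters range over a compact set. This gives (A1).

The units include $\tilde\sigma(w\cdot x+b)$ for $(w,b)\in\Omega$, where $\tilde\sigma=\sigma\circ\dots\circ\sigma$. This function is real-analytic and nonconstant, and it has a finite limit at $-\infty$. It is therefore not a polynomial, and (17) applied to $\tilde\sigma$ gives (A2). ∎
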